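# One Trainable Weight Suffices: The Exact Worst-Case Convergence Floor of Principled Adversarial Malware Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principled Adversarial Malware Detection (PAD) trains a malware detector together with a convex adversary detector, which makes the attack a strongly concave problem. Its convergence theorem is stated for the first detector and said to extend to the second. We determine how far such a guarantee can go for smooth nonconvex models with $n$ parameters, accessed through values and gradients. Let $\alpha\le 1/2$ be the fraction of malware, $\beta_2<2$ the weight of the adversary detector's cross-entropy on attacks, and $G$ a bound on that detector's parameter gradient. Put $\delta=\alpha\beta_2G/2$. For every $\eta\in(0,1)$ we prove: (i) the norm of the training direction can be reduced to $(1+\eta)\delta$ with a number of oracle calls independent of $n$; (ii) reaching $(1-\eta)\delta$ takes $2^{\Omega(n)}$ calls and is PPAD-hard, even if the attack has a closed form and the adversary detector is a quadratic with one trainable weight; (iii) if the malware detector is frozen, its loss lies in $[0,B]$, and the attack has penalty factor $\lambda$, the exact threshold is $\delta\tanh(B/4\lambda)$. The regularity constants of the hard instances depend on $\eta$ but not on $n$.

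## 1 Introduction

Malware detectors based on machine learning can be evaded by changing features that do not affect a program's behavior. Adversarial training counters this by learning from attacked examples [2], [3]. When the attack is strongly concave and both sides optimize the same objective, this training is gradient descent on a smooth function and therefore converges [4], [5].

Li et al. [1] bring this theory to malware detection. Their PAD framework learns a convex adversary detector and subtracts it from the attacker's objective. Their Theorem 2 gives a dimension-free convergence rate for the malware detector, up to an error that vanishes as the attack becomes exact. They remark that the theorem extends to the adversary detector, and their algorithm trains both.

The two detectors are not in the same position. The attacker pays for the adversary detector's score *linearly*, whereas the defender passes that score through a *cross-entropy*. Each adversarial example therefore contributes a gradient multiplied by a scalar that depends on the parameters. Such a product need not be the gradient of any function.

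This does not by itself rule out a better optimizer. General fixed-point problems are hard [7], [8], as are performative stability [9] and min-max stationarity [10]. However, those exponential lower bounds feed a high-dimensional vector back into the problem. In PAD the feedback can be a single number, and fixing that number leaves an easy minimization problem.

**Our Contributions.** We show that a single number is enough, and we locate the accuracy at which hardness begins.

- **Hardness from one coordinate.** Finding an approximate zero of a field $\nabla A+p\,\mathbf e_1$ takes $2^{\Omega(n)}$ queries and is PPAD-hard. Accuracy, smoothness and search radius are absolute constants, and $p$ is a fixed function of three coordinates (Proposition 1).
- **The exact floor of PAD.** Under the assumptions in the abstract, joint training has a dimension-free guarantee above $\delta$ (Theorem 1). Below $\delta$ it is exponentially hard for all algorithms, once the regularity constant is large enough (Theorem 2). Two examples, three features and one trainable weight in the adversary detector suffice.
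- **The exact floor of the adversary detector alone.** With a frozen malware detector whose loss lies in $[0,B]$, the floor is $\delta\tanh(B/4\lambda)>0$ (Theorems 1 and 3). The extension suggested in [1] thus fails for every optimizer.

To our knowledge, this is the first exponential lower bound at constant accuracy for fields that are gradients in all coordinates but one. All results are worst-case statements about smooth models. They do not dispute the experiments in [1].

**Paper outline.** Section 2 gives the background. Section 3 defines the problem and states the main tool. Section 4 builds the hard instance and the matching algorithm. Section 5 states the theorems. Sections 6 and 7 discuss related work and conclude. The longer proofs are in the appendix.

## 2 Background Knowledge

**Notations.** Norms are Euclidean.

- **Training dataset:** a probability distribution on $N$ labeled examples in $\{0,1\}^d$. Malware has label 1 and total probability $\alpha$. We write $\mathbb E_i$ for the average conditional on malware. Each malware example $\mathbf x_i$ has an attack box $X_i\subseteq[0,1]^d$ containing it.
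- **Malware detector:** parameters $\theta$ and loss $\mathcal F(\theta,\mathbf x,y)\ge0$.
- **Adversary detector:** parameters $\vartheta$ and a convex score $\psi_\vartheta(\mathbf x)$, taken before the sigmoid $\sigma$. With $\ell(s)=\log(1+e^s)$, its cross-entropy is $\ell(\psi_\vartheta)$ on clean examples and $\ell(-\psi_\vartheta)$ on adversarial ones.
- **Clean risks:** $R_f(\theta)=\mathbb E\,\mathcal F(\theta,\mathbf x,y)$ and $R_g(\vartheta)=\mathbb E\,\ell(\psi_\vartheta(\mathbf x))$.
- **Step function:** $S(t)$ is $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$.
- **Saturation:** $\operatorname{sat}$ is the odd function whose derivative is $1$ on $[0,4]$, decreases linearly to $0$ on $[4,6]$, and vanishes afterwards. Thus $|\operatorname{sat}|\le5$. Put $W(t)=\int_0^t\operatorname{sat}$.
- **Tame functions:** a function is *tame* if its gradient is bounded and Lipschitz, with constants independent of the dimension and of the graph being encoded. Sums and compositions of tame functions are tame, and so are products of bounded ones.

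### 2.1 Adversarial Training in PAD

Fix $\beta_1,\lambda>0$, $0<\beta_2<2$ and $0<\alpha\le1/2$. The settings in [1] lie in this range. As in its analysis, attacks range over the continuous box:
$$\mathbf x_i^*=\arg\max_{\mathbf x\in X_i}\mathcal J(\mathbf x),\qquad \mathcal J(\mathbf x)=\mathcal F(\theta,\mathbf x,1)-\lambda\psi_\vartheta(\mathbf x).$$
PAD differentiates its training objective with $\mathbf x_i^*$ held fixed. This gives the *training direction* $v=(v_\theta,v_\vartheta)$:
$$
\begin{aligned}
v_\theta&=\nabla R_f+\alpha\beta_1\,\mathbb E_i\nabla_\theta\mathcal F(\theta,\mathbf x_i^*,1),\\
v_\vartheta&=\nabla R_g-\alpha\beta_2\,\mathbb E_i\big[\sigma(-\psi_\vartheta(\mathbf x_i^*))\,\nabla_\vartheta\psi_\vartheta(\mathbf x_i^*)\big].
\end{aligned}\tag{1}
$$
The convergence proof in [1] also holds the attack fixed when it differentiates, so we measure convergence by $\|v\|$. We omit the salt-and-pepper examples of [1], which appear in neither its min-max objective nor its analysis.

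### 2.2 Known Results

An **End-of-Line** graph is a loopless directed graph on $\{0,1\}^k$ with in- and out-degrees at most one, in which $0$ has an outgoing edge and no incoming edge. A *solution* is a vertex other than $0$ with exactly one incident edge. A query at a vertex returns its neighbors.

**Fact 1** [11]. Finding a solution is PPAD-complete when the neighbors are computed by circuits.

**Fact 2** [12]. For some constant $\gamma_0>0$, there are binary linear codes of dimension $k$ and length $m=O(k)$ that can be encoded, and decoded from $\gamma_0m$ errors, in polynomial time.

**Fact 3** [6, Lemma 4.3]. Let $J(w,\mathbf x)$ have an $L$-Lipschitz gradient and be $\mu$-strongly concave in $\mathbf x$ on a compact convex set. Then the maximizer $\mathbf x^*(w)$ is $(L/\mu)$-Lipschitz, and $\max_{\mathbf x}J$ has gradient $\nabla_wJ(w,\mathbf x^*(w))$.

## 3 The Lower Bound Framework

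### 3.1 Oracle Model and Design Objective

**Oracle model.** An algorithm knows the dataset and all constants. An oracle call returns the values and gradients of $\mathcal F$ and $\psi$ at parameters and an input of its choice. The algorithm may be randomized, and its computation is unrestricted.

For PPAD-hardness, the constants are rational. The functions and their gradients are then given by programs that compute $b$ bits at rational points in polynomial time.

**Design objective.** We seek the *floor*: the number above which $\|v\|$ can always be brought at a cost independent of $n$, and below which this is impossible for some constant level of smoothness.

### 3.2 Design Rationale

**A clock in place of a slope.** A function with a bounded range cannot keep a constant slope along an exponentially long path. This is why minimization is easy at constant accuracy. A rotation, by contrast, can push around a circle forever. It also differs from a gradient in only one coordinate:
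$$(-c_2,c_1)=\nabla(c_1c_2)-2c_2\,\mathbf e_1.$$

**One edge per turn.** We use the circle as a clock. The other coordinates carry a flat valley that crosses one End-of-Line edge per turn. The rotation keeps the field nonzero along the valley until the path ends.

**Removing the other zeros.** Cutting a valley into a slope creates a ridge beside it, and the slope has a minimum of its own. We run the clock in the opposite direction on the ridge, and we join the minimum to the start of the valley. This gives the following result, proved in Appendix A.1.

**Proposition 1.** *There are absolute constants $C$ and $\varepsilon_0\in(0,1]$ and a tame function $p$ of three coordinates, with $|p|\le1$ and $p(z)=0$ for $|z_1|\ge4$, such that the following holds. For every End-of-Line graph on $\{0,1\}^k$ and every $n\ge Ck$, there is a tame $A:\mathbb R^n\to[0,\infty)$ with these properties.*

1. *$A(0)\le C$ and $\langle\nabla A(z),z\rangle\ge\|z\|-C$.*
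2. *$A$ and $\nabla A$ can be evaluated with $O(1)$ graph queries, and to $b$ bits in polynomial time.*
3. *A polynomial-time decoder, independent of the graph, maps each $z$ to a vertex. That vertex is a solution whenever $\|\nabla A(z)+p(z)\mathbf e_1\|\le\varepsilon_0$.*

Call $z$ *decisive* if it decodes to a solution. By Fact 1, finding a decisive point is PPAD-hard. The following standard argument shows that it also takes $2^{\Omega(n)}$ queries when $k=\lfloor n/C\rfloor$.

**Lemma 1.** *Let $k\ge3$ and let the graph be a uniformly random Hamiltonian path from $0$. An algorithm making at most $2^{k-3}$ queries asks about the unique solution with probability at most $1/4$.*

*Proof.* After $j$ unsuccessful queries, the known edges split the vertices into at least $2^k-2j$ subpaths. Given the answers, the subpaths not containing $0$ are in uniformly random order. The next query therefore succeeds with probability at most $1/(2^k-2j-1)\le2^{1-k}$. Sum over $j$. ∎

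## 4 Instantiating the Framework

### 4.1 A Switch

To obtain an exact constant, we first turn Proposition 1 into a statement about signs. Let $\varepsilon_1=\varepsilon_0/3$. For $\xi=(z,\zeta)$ with $\zeta\in\mathbb R$, define
$$P(\xi)=A(z)+W(\zeta),\qquad q(\xi)=\operatorname{sat}\zeta-\operatorname{sat}z_1,\qquad \rho(\xi)=S\Big(\frac{\zeta-p(z)+\varepsilon_1}{2\varepsilon_1}\Big).$$
These functions are tame, and $|q|\le10$. Since $|t\operatorname{sat}'(t)|\le6$ and $t\operatorname{sat}t\ge|t|-1$, every real $w$ satisfies
$$\langle\nabla P-w\nabla q,\ \xi\rangle\ge\|\xi\|-C-1-12|w|.\tag{2}$$

**Lemma 2.** *Suppose $\|\nabla P(\xi)-w\nabla q(\xi)\|\le\varepsilon_1$ and $z$ is not decisive. Then either $\rho=1$ and $w>-2$, or $\rho=0$ and $w<2$.*

*Proof.* The hypothesis gives
$$\|\nabla A+w\operatorname{sat}'(z_1)\mathbf e_1\|\le\varepsilon_1,\qquad|\operatorname{sat}\zeta-w\operatorname{sat}'\zeta|\le\varepsilon_1.$$
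Suppose $|\zeta-p|<\varepsilon_1$. Then $|\zeta|<2$, so $|\zeta-w|\le\varepsilon_1$ and $|w-p|\le2\varepsilon_1$. Since $p\operatorname{sat}'(z_1)=p$, we get $\|\nabla A+p\mathbf e_1\|\le3\varepsilon_1$. This makes $z$ decisive, a contradiction.

If $\zeta-p\ge\varepsilon_1$, then $\rho=1$ and $\zeta>-1$. In that case $w\le-2$ would give $\operatorname{sat}\zeta-w\operatorname{sat}'\zeta\ge1$, so $w>-2$. The case $\zeta-p\le-\varepsilon_1$ is symmetric. ∎

### 4.2 Adversary Detector

The dataset has one malware example $(0,0,1)$, with probability $\alpha$, and one benign example $(1,0,0)$. The attacker may add the first two features, so the box is $[0,1]^2\times\{1\}$.

Given $G>0$, let $\delta=\alpha\beta_2G/2$. Choose $s_0$ with $(1-\alpha)G\,\sigma(s_0)=\delta$, which is possible because $\alpha\beta_2<2(1-\alpha)$. For a large constant $H$ and a scalar $\vartheta$, put
$$\psi_\vartheta(\mathbf x)=G\vartheta x_1+\tfrac12\big(x_1^2+x_2^2+(1-x_3)^2\big)+4Hx_2-2Hx_3+(s_0-1)(1-x_3).\tag{3}$$
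The score is $-2H$ on the malware example and $G\vartheta+s_0$ on the benign one.

### 4.3 Malware Detector

Let $\varepsilon\in(0,1/24]$ be a small constant, $\nu=\alpha\beta_1\lambda\varepsilon^2\varepsilon_1/\delta$, and $\xi=\theta/\nu$. Define
$$q_1=1-12\varepsilon+\varepsilon q(\xi),\qquad q_2=\tfrac14+\tfrac12\rho(\xi),\qquad F_0=\frac{\beta_1\lambda}{1+\beta_1}\Big(1-\frac{q_1^2+q_2^2}{2}+\varepsilon^2P(\xi)\Big),$$
$$\mathcal F(\theta,\mathbf x,1)=1+\lambda+x_3F_0+\lambda\big[q_1(x_1+x_3-1)+(4H+q_2)x_2\big].\tag{4}$$
Here $q_1\in[1-22\varepsilon,1-2\varepsilon]$ and $F_0\ge0$, so (4) is at least 1 on the cube. It is the cross-entropy of the classifier that predicts malware with probability $e^{-\mathcal F(\theta,\mathbf x,1)}$. We let $\mathcal F(\theta,\mathbf x,0)$ be the cross-entropy of the same classifier for label 0. On the benign example it does not depend on $\theta$.

### 4.4 Adversarial Training Algorithm

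The matching upper bound needs one change to PAD: on adversarial examples, replace $\ell(-\psi_\vartheta)$ by the linear loss $-\psi_\vartheta/2$.

**Algorithm 1.** Start from zero parameters and repeat:

1. Approximate each $\mathbf x_i^*$ by projected gradient ascent.
2. Compute $\tilde v$, which is (1) with the sigmoid factor replaced by $1/2$.
3. Rescale it to $\big(\tilde v_\theta/(\alpha\beta_1),\ 2\lambda\tilde v_\vartheta/(\alpha\beta_2)\big)$. Stop if this vector is small, and otherwise take a step against it.

Appendix A.2 specifies the step size and tolerances.

## 5 Theoretical Analysis

We ask three Research Questions (RQs). **RQ1:** What accuracy can be guaranteed? **RQ2:** Can another optimizer do better? **RQ3:** Does freezing the malware detector remove the obstacle?

**Assumption 1 ($K$-regularity).** The functions $\mathcal F(\cdot,\cdot,1)$ and $\psi$ have $K$-Lipschitz gradients, jointly in the parameters and $\mathbf x\in[0,1]^d$. So do $R_f$ and $R_g$. In $\mathbf x$, both $\psi_\vartheta$ and $-\mathcal J$ are $(1/K)$-strongly convex. At zero parameters, $R_f$, $R_g$, $\mathcal F(\cdot,\cdot,1)$ and $|\psi|$ are at most $K$.

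**Assumption 2 (Sensitivity).** $\|\nabla_\vartheta\psi_\vartheta(\mathbf x)\|\le G$ for all $\vartheta$ and all $\mathbf x$ in the attack boxes.

In the *frozen setting*, only $\vartheta$ is trained, and $0\le\mathcal F(\theta,\cdot,1)\le B$ on the boxes for some $B>0$. Put
$$\delta=\frac{\alpha\beta_2G}{2},\qquad\delta_B=\delta\tanh\frac{B}{4\lambda}.$$
Throughout, constants may depend on $\alpha,\beta_1,\beta_2,\lambda,G$ and $B$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\eta\in(0,1)$. Algorithm 1 finds parameters with $\|v\|\le(1+\eta)\delta$ using $O_K(N\eta^{-2}\log(2d/\eta))$ oracle calls. In the frozen setting, a variant reaches $\|v_\vartheta\|\le(1+\eta)\delta_B$ within the same bound.*

> **Answer to RQ1:** Every accuracy above $\delta$ is attainable with a number of calls independent of the number of parameters.

**Theorem 2.** *For every $\eta\in(0,1)$ there are $K,c>0$ such that, for all large $n$, some distribution over instances with $n$ parameters has the following properties.*

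1. *Assumptions 1 and 2 hold, and $v$ has a zero of norm at most $K$.*
2. *There are two examples and three features. The loss $\mathcal F(\theta,\cdot,1)$ is affine, and $\psi_\vartheta$ is the quadratic (3) with one trainable weight.*
3. *For any algorithm making at most $2^{cn}$ oracle calls, with probability at least $3/4$, every parameter vector it queries or outputs has $\|v\|>(1-\eta)\delta$.*

*Moreover, finding parameters with $\|v\|\le(1-\eta)\delta$ is PPAD-hard on instances satisfying items 1 and 2.*

In these instances $\mathcal J$ has Hessian $-\lambda I$, the best case for the attack analysis in [1]. The order of the exponent is optimal for them: $v$ is $O(1)$-Lipschitz, so searching a net of the ball of radius $K$ takes $2^{O(n)}$ calls.

> **Answer to RQ2:** No efficient optimizer improves $\delta$ by a fixed factor for all $K$, even when attacks are exact.

**Theorem 3.** *In the frozen setting, Theorem 2 holds with $v_\vartheta$ and $\delta_B$ in place of $v$ and $\delta$, and with item 2 replaced by the following. There are two examples and two features, $\mathcal F(\theta,\mathbf x,1)=Bx_1$, and $\psi_\vartheta$ is an isotropic quadratic in $\mathbf x$ whose lower-order coefficients depend on $\vartheta\in\mathbb R^n$.*

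> **Answer to RQ3:** The floor stays positive. For fixed $G$ and $B$, raising $\lambda$ lowers it only at the rate $\delta_B\sim\alpha\beta_2GB/(8\lambda)$.

## 6 Related Work

**Convergence of adversarial training.** Sinha et al. [4] and Wang et al. [5] prove convergence for strongly concave attacks. The argument of [4] covers PAD when the *adversary* detector is frozen, and Theorem 2 shows that releasing one weight is enough to break it. A zero of (1) is a first-order performatively stable point [13]. For nonconvex losses, Li and Wai [14] prove convergence to such points up to a bias. Theorem 1 uses the familiar idea of following a nearby potential [15]. Our contribution is the proof that its error is optimal.

**Hardness of fixed points.** Hiding a long path in a vector field is due to Hirsch, Papadimitriou and Vavasis [7]. Encoding its vertices by an error-correcting code, to obtain constant Euclidean accuracy, is due to Rubinstein [8]. We use both ideas. Writing a field as $\nabla A+p\nabla q$ is the classical Clebsch representation.

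The closest work is by Anagnostides et al. [9]. They prove PPAD-hardness and a $2^{\Omega(n)}$ query bound for performative stability at constant accuracy, and they locate a phase transition up to a constant factor. Those reductions let the data encode an $n$-dimensional map of the parameters. Proposition 1 needs one scalar datum: take the nonconvex loss $A(z)+az_1$ with datum $a=p(z)$.

For zero-sum games, Bernasconi et al. [10], following [16], prove a $2^{n^{\Omega(1)}}$ query bound at inverse-polynomial accuracy with two high-dimensional players. Hardness with two scalar players [17] needs an unbounded ratio of smoothness to accuracy. The games arising from PAD are not zero-sum, and we claim nothing about that case.

## 7 Conclusion

A strongly concave attack does not make PAD converge. Under Assumptions 1 and 2, with $\alpha\le1/2$ and $\beta_2<2$, the worst-case floor is exactly $\alpha\beta_2G/2$. Freezing a malware detector with loss in $[0,B]$ multiplies the floor by $\tanh(B/4\lambda)$.

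The proof of Theorem 1 also gives a repair: with a linear loss on adversarial examples, the modified training direction can be driven to zero. We have not measured the effect of that change on detection accuracy. It also remains open whether the lower bounds hold for a fixed standard architecture trained in its own weights.

## Appendix A: Theorem Proofs

### A.1 Proposition 1

Write $z=(\mathbf y,t)$ and $\mathbf y=(\mathbf c,\mathbf u)$, where $\mathbf c=(c_1,c_2)=r(\cos s,\sin s)$ and $z_1=c_1$. We take $\mathbf u\in\mathbb R^{2m}$. For larger $n$, append coordinates to $\mathbf u$ in which all the curves below vanish. All constants in this proof are absolute.

**Step 1: The track.** Multiply the code of Fact 2 by $4/\sqrt{\gamma_0m}$ to get a map $E$. Then $E(0)=0$, the norms $\|E(a)\|$ are bounded, and distinct codewords are more than 5 apart. A vector within distance 1 of $E(a)$ has at most $\gamma_0m/4$ wrongly rounded coordinates, so $a$ can be recovered. The decoder of the proposition rounds and decodes the first block of $\mathbf u$, returning $0$ on failure.

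For an edge $e=(a,b)$ and $s\in\mathbb R$, put
$$\gamma_e(s)=\big(E(a)+S(s-2)(E(b)-E(a)),\ \ E(a)+S(s-3)(E(b)-E(a))\big).$$
The second block is $E(a)$ for $s\le3$, and the first is $E(b)$ for $s\ge3$. Distinct edges have distinct tails and distinct heads. Their curves are therefore more than 5 apart at every $s$.

Define squared distances to the starting point $\mathbf y_0=((2,0),\mathbf 0)$ and to the track:
$$
\begin{aligned}
D_1&=(r-2)^2+\|\mathbf u\|^2+s^2\qquad(s\in(-\pi,\pi]),\\
D_2&=\min_{e,\,s}\big[(r-2)^2+\|\mathbf u-\gamma_e(s)\|^2+\operatorname{dist}(s,[0,2\pi])^2\big].
\end{aligned}
$$
The minimum is over edges and real representatives of the angle. Set $D_1=D_2=4$ at $r=0$. Locally, $\min(D_2,1)$ is either identically 1 or the minimum of 1 and a single expression
$$(r-2)^2+\|\mathbf u-\gamma(s)\|^2+o(s)^2.\tag{5}$$
To see this, cover the circle by two ranges of angles.

- For $s\in(1,2\pi-1)$, only the representative $s$ matters. The candidates have $\gamma=\gamma_e$ and $o=0$.
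- For $s\in(-2,2)$, only $s$ and $s+2\pi$ matter. Each non-isolated vertex $a$ gives one candidate, with constant $\gamma=(E(a),E(a))$. Here $o=0$ if $a$ has two incident edges, $o=\min(s,0)$ if $a$ is a source, and $o=\max(s,0)$ if $a$ is a sink.

In each range the candidates are more than 5 apart, which proves (5). If $D_1<1$, the candidate is the source $0$, so
$$D_2=(r-2)^2+\|\mathbf u\|^2+\min(s,0)^2\le D_1.\tag{6}$$

**Step 2: The potential.** Fix $R\ge2$ such that $D_2<1$ implies $\|\mathbf y-\mathbf y_0\|<R/2$. Let $\chi(x)=1-(1-x)_+^2$ and
$$g_0=\chi(\|\mathbf y-\mathbf y_0\|^2/R^2),\quad g_1=\chi(D_1),\quad g_2=\chi(D_2),\quad h=W\big((\|\mathbf y-\mathbf y_0\|-R/2)_+\big).$$
These are tame. For $g_1$ and $g_2$, note that they vary only where $1\le r\le3$ and $\mathbf u$ is bounded, and that $\gamma'$ is bounded and Lipschitz. Their gradients are thus locally Lipschitz with a uniform constant, hence globally Lipschitz. By (6), $g_2\le g_1$.

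Define three nonnegative profiles:
$$\varphi_0(t)=S(-4-t),\qquad\varphi_1(t)=2(t+5)^2(t+2)^2\,\mathbf 1_{[-5,-2]}(t),\qquad\varphi_2(t)=K_0\,S\big(\tfrac{t+4}{6}\big).$$
We have $\varphi_1'(-4)=8$. The set of $t\ge-4$ with $\operatorname{sat}t+\varphi_1'(t)\le0$ is therefore a compact subset of $(-4,0]$, where $\varphi_2'>0$. So we can choose $K_0$ with
$$\operatorname{sat}t+\varphi_1'(t)+\varphi_2'(t)>0\qquad\text{for all }t\ge-4.\tag{7}$$
Set
$$U=W(t)+h(\mathbf y)+\sum_{j=0}^2\varphi_j(t)g_j(\mathbf y).$$

**Step 3: Where the potential is flat.**

**Lemma 3.** *There is an absolute $c_0>0$ such that $\|\nabla U\|\le c_0$ implies $D_2<1/4$ and one of the following:*

- *(valley) $|t|<1$;*
- *(ridge) $-4<t<-2$ and $D_1>1/2$.*

*Proof.* Otherwise there is a sequence of dimensions, graphs and points that violate the conclusion and have $\|\nabla U\|\to0$. For $t\notin[-5,2]$ we have $|\partial_tU|\ge2$. Pass to a subsequence on which $t\to t^*$ and $g_j\to g_j^*$, and on which either always $D_1<1$ or always $D_1\ge1$. Then
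$$\operatorname{sat}t^*+\sum_j\varphi_j'(t^*)g_j^*=0.\tag{8}$$
We claim:

- (a) If $t^*<-4$, then $g_0^*=g_1^*=g_2^*=0$.
- (b) If $j\in\{1,2\}$ and $\varphi_j(t^*)>0$, then $g_j^*\in\{0,1\}$.

*Case $D_1<1$.* Here $h$ vanishes locally. The vector field $X=s\,\partial_s+(r-2)\partial_r+\mathbf u\cdot\partial_{\mathbf u}$ has length at most 3. By (6), $XD_j=2D_j$ for $j=1,2$. Also
$$\|\mathbf y-\mathbf y_0\|^2=(r-2)^2+4r(1-\cos s)+\|\mathbf u\|^2\le6D_1,$$
$$X\|\mathbf y-\mathbf y_0\|^2=2(r-2)^2+2\|\mathbf u\|^2+4(r-2)(1-\cos s)+4rs\sin s\ge D_1.$$
The last inequality holds because its final two terms are at least $-2s^2$ and $3s^2$. As $\|\mathbf y-\mathbf y_0\|<R/2$, it follows that $Xg_0\ge D_1/R^2$. Hence
$$3\|\nabla U\|\ge XU\ge\varphi_0D_1/R^2+2\varphi_1D_1\chi'(D_1)+2\varphi_2D_2\chi'(D_2).$$
Each term is nonnegative and so tends to zero. This gives (a) and (b).

*Case $D_1\ge1$.* Here $g_1=1$, $\nabla g_1=0$ and $\|\mathbf y-\mathbf y_0\|\ge1/2$. If $t^*<-4$, then eventually $\nabla_{\mathbf y}U=\varphi_0\nabla g_0+\nabla h$. Both terms point away from $\mathbf y_0$. The first has length bounded below when $\|\mathbf y-\mathbf y_0\|\le3R/4$, and the second does otherwise. So $t^*<-4$ cannot occur.

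For (b), it remains to consider $t^*>-4$ and $g_2^*<1$. Then eventually $\nabla_{\mathbf y}U=\varphi_2\chi'(D_2)\nabla D_2$. The field $o\,\partial_s+(r-2)\partial_r+(\mathbf u-\gamma)\cdot\partial_{\mathbf u}$ has length at most 3, and the derivative of (5) along it is $2D_2$. Thus $D_2\to0$, and the claim is proved.

Now combine the claim with (8). If $t^*<-4$, then (a) gives $\operatorname{sat}t^*=0$, which is false. If $t^*=-4$, then $-4+8g_1^*=0$, contradicting (b). So $t^*>-4$ and $g_2^*\in\{0,1\}$.

If $g_2^*=1$, then $g_1^*=1$, and (8) contradicts (7). Hence $g_2^*=0$ and $\operatorname{sat}t^*+\varphi_1'(t^*)g_1^*=0$. For $t^*\ge-2$ this forces $t^*=0$. For $t^*<-2$, together with (b), it forces $g_1^*=1$. In both cases the sequence eventually satisfies the conclusion of the lemma, a contradiction. ∎

**Step 4: The clock.** Let $\omega=(1-2S(t+2))(1-S(r-3))$. For a constant $\kappa>0$, define
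$$A=U+\kappa(\omega c_1c_2+8),\qquad p=-2\kappa\,\omega c_2.$$
Then $\nabla A+p\mathbf e_1=\nabla U+\kappa Y$, where $\|Y\|\le C_1$ for a constant $C_1$. Where $r<3$, the $\mathbf y$-component of $Y$ is $\omega\cdot(-c_2,c_1,\mathbf 0)$. Take a rational $\kappa\le\min\{1/8,\ c_0/(2C_1)\}$. Then $A\ge0$, and $p$ has the required properties.

Where $D_2<1$, let $\tau=\partial_s+\gamma'(s)\cdot\partial_{\mathbf u}$ be the direction along the track. Its length is at most a constant $C_2$, and
$$\tau D_2=2o(s),\qquad\langle Y,\tau\rangle=\omega r^2.$$
Take a positive rational $\varepsilon_0\le\min\{1,\ c_0/2,\ \kappa/(2C_2)\}$.

Suppose $\|\nabla A+p\mathbf e_1\|\le\varepsilon_0$ and $z$ is not decisive. Then $\|\nabla U\|\le c_0$, so Lemma 3 applies. In particular $r>1$, and $\varphi_0$ and $h$ vanish locally. Since $z$ is not decisive, $o(s)\ne0$ is possible only at the source $0$. In that event $o(s)<0$ and $D_1=D_2$.

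- In the valley, $\omega=-1$ and $\varphi_1=0$. Thus $\tau U=2\varphi_2\chi'(D_2)o(s)\le0$, and $\langle\nabla U+\kappa Y,\tau\rangle\le-\kappa$.
- On the ridge, $\omega=1$ and $D_1>D_2$, so $\tau D_2=0$. If $D_1\ge1$, then $\tau g_1=0$. If $D_1<1$, then (6) forces $s>0$, so $\tau g_1=2s\chi'(D_1)\ge0$. Thus $\langle\nabla U+\kappa Y,\tau\rangle\ge\kappa$.

Both cases contradict $C_2\varepsilon_0<\kappa$. This proves item 3.

**Step 5: Growth and evaluation.** The value $A(0)$ is bounded. The terms $W(t)+h(\mathbf y)$ contribute at least $\|z\|-O(1)$ to $\langle\nabla A,z\rangle$. Every other term contributes $O(1)$, because its derivative in each of $t$, $\mathbf c$, $\mathbf u$ vanishes when that variable is large. This proves item 1.

Only $g_2$ depends on the graph. If an edge gives a value below 1 in the definition of $D_2$, then one of its endpoints is the decoding of a block of $\mathbf u$. It therefore suffices to decode both blocks, query these two vertices, and minimize over their incident edges. The remaining operations are fixed elementary functions, used on ranges where they are Lipschitz. This proves item 2. ∎

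### A.2 Theorem 1

Let $V_i=\max_{X_i}\mathcal J$. By Fact 3, $V_i$ has an $O_K(1)$-Lipschitz gradient, with
$$\nabla_\theta V_i=\nabla_\theta\mathcal F(\theta,\mathbf x_i^*,1),\qquad\nabla_\vartheta V_i=-\lambda\nabla_\vartheta\psi_\vartheta(\mathbf x_i^*).$$

**Joint training.** With exact attacks, the rescaled vector in Algorithm 1 is the gradient of
$$\Phi=\frac{R_f}{\alpha\beta_1}+\frac{2\lambda R_g}{\alpha\beta_2}+\mathbb E_iV_i.$$
We have $V_i\ge\mathcal J(\mathbf x_i)\ge-\lambda\ell(\psi_\vartheta(\mathbf x_i))$, so $\mathbb E_iV_i\ge-\lambda R_g/\alpha$. Since $\beta_2<2$, this gives $\Phi\ge0$. Moreover, $|\sigma-1/2|\le1/2$ gives $\|v-\tilde v\|\le\delta$. Therefore $\|v\|\le\delta+O(\|\nabla\Phi\|)$.

**Frozen setting.** Put $Q_i=-V_i/\lambda$ and $b=B/\lambda$. Then $\psi_\vartheta(\mathbf x_i^*)\in[Q_i,Q_i+b]$. Use instead
$$\Phi=R_g+\frac{\alpha\beta_2}{2}\,\mathbb E_i\big[\ell(-Q_i)+\ell(-Q_i-b)\big]\ge0.$$
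Its gradient is $v_\vartheta$ with each sigmoid factor replaced by the midpoint of the interval $[\sigma(-Q_i-b),\sigma(-Q_i)]$, which contains that factor. The interval has length at most $\sigma(b/2)-\sigma(-b/2)=\tanh(b/4)$. Hence $\|v_\vartheta\|\le\delta_B+\|\nabla\Phi\|$.

**Cost.** In both settings $\Phi(0)=O_K(1)$, and $\nabla\Phi$ is $L$-Lipschitz with $L=O_K(1)$. Projected gradient ascent converges linearly, in distance and in value, on boxes of diameter at most $\sqrt d$. So for $a\in(0,1)$, an estimate $\hat g$ with $\|\hat g-\nabla\Phi\|\le a$ costs $O_K(N\log(2d/a))$ calls.

Stop when $\|\hat g\|\le4a$, and otherwise step by $-\hat g/L$. Each step lowers $\Phi$ by at least
$$\frac{\|\hat g\|^2/2-a\|\hat g\|}{L}\ge\frac{4a^2}{L}.$$
The algorithm thus stops after $O_K(a^{-2})$ steps, with $\|\nabla\Phi\|\le5a$. Take $a$ to be a small constant multiple of $\eta$. ∎

### A.3 Theorem 2

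Use (3) and (4), with $z\in\mathbb R^{n-2}$ and $k=\lfloor(n-2)/C\rfloor$. Item 2 and Assumption 2 are immediate. Once $\varepsilon$ and $H$ are fixed, Assumption 1 follows from tameness and $A(0)\le C$.

**The attack.** On the box, up to terms independent of $\mathbf x$,
$$\mathcal J/\lambda=(q_1-G\vartheta)x_1-\tfrac12x_1^2+q_2x_2-\tfrac12x_2^2.$$
Thus $x_2^*=q_2$, and $x_1^*$ is the projection of $q_1-G\vartheta$ onto $[0,1]$. Write $x_1^*=q_1-\varepsilon w$. Then $w$ is the projection of $G\vartheta/\varepsilon$ onto $[(q_1-1)/\varepsilon,\ q_1/\varepsilon]$, an interval containing $[-2,2]$. The score of the attack is
$$\psi^*=G\vartheta x_1^*+\tfrac12\big((x_1^*)^2+q_2^2\big)+H(2\rho-1).$$

**The training direction.** Since $R_f=\alpha F_0+\text{const}$, (1) gives
$$
\begin{aligned}
v_\theta&=\alpha(1+\beta_1)\nabla_\theta F_0+\alpha\beta_1\lambda\,(x_1^*\nabla_\theta q_1+x_2^*\nabla_\theta q_2)=\frac{\delta}{\varepsilon_1}\big(\nabla P(\xi)-w\nabla q(\xi)\big),\\
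v_\vartheta&=(1-\alpha)G\,\sigma(G\vartheta+s_0)-2\delta\,\sigma(-\psi^*)\,x_1^*.
\end{aligned}
$$
The first term of $v_\vartheta$ is increasing in $\vartheta$. It is within $G\varepsilon/2$ of $\delta$ when $|G\vartheta|\le2\varepsilon$.

Suppose $\|v\|\le\delta$ and $z$ is not decisive. Lemma 2 leaves two cases.

- If $\rho=1$ and $w>-2$, then $G\vartheta>-2\varepsilon$ and $\psi^*\ge H-1$. Hence
$$v_\vartheta\ge\delta-G\varepsilon/2-2\delta e^{1-H}.$$
- If $\rho=0$ and $w<2$, then $G\vartheta<2\varepsilon$, $x_1^*\ge1-24\varepsilon$ and $\psi^*\le2-H$. Hence
$$v_\vartheta\le-\delta+G\varepsilon/2+2\delta(e^{2-H}+24\varepsilon).$$

Choose $\varepsilon$ small and $H$ large, so that $|v_\vartheta|>(1-\eta)\delta$ in both cases. Then $\|v\|\le(1-\eta)\delta$ implies that $z$ is decisive.

**A zero exists.** Since $|w|\le1/\varepsilon$, (2) gives $\langle v_\theta,\theta\rangle>0$ on a sphere of constant radius, for every $\vartheta$. At $G\vartheta=1$ we have $x_1^*=0$, so $v_\vartheta>0$. As $\vartheta\to-\infty$, we have $v_\vartheta\to-2\delta$ uniformly in $\theta$.

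Thus $v$ points strictly outward on each face of a product of a ball and an interval, both of constant size. By Brouwer's theorem, a step along $-v$ followed by projection onto this product has a fixed point. That point is interior, so it is a zero of $v$. Enlarging $K$ gives item 1.

**Hardness.** Only $A$ depends on the graph, so each oracle call can be simulated with $O(1)$ graph queries. Let the simulation also query the decoded vertex of every point that the algorithm queries or outputs. For small $c$ and large $n$, a run with $2^{cn}$ calls uses at most $2^{k-3}$ graph queries. Lemma 1 then gives item 3.

For a graph given by circuits, the same construction and decoder form a polynomial-time reduction. Fact 1 gives PPAD-hardness. ∎

### A.4 Theorem 3

**The instance.** Take the malware example $\mathbf x^{\mathrm m}=(0,1)$ with box $[0,1]\times\{1\}$, and the benign example $\mathbf x^{\mathrm b}=(1,0)$. Let $\mathcal F(\theta,\mathbf x,1)=Bx_1$ and $b=B/\lambda$. For a small constant $\varepsilon\in(0,1/24]$, write
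$$\vartheta=(\nu\xi,\vartheta_0),\qquad\nu=\varepsilon^2\varepsilon_1/\delta,\qquad w=\operatorname{sat}(G\vartheta_0/\varepsilon).$$
Define
$$\psi_\vartheta(\mathbf x)=(1-\varepsilon)G\vartheta_0+b\big(x_1-\tfrac12\big)+\tfrac M2\big[(x_1-\rho(\xi))^2+(1-x_2)^2\big]+(1-x_2)Z(\vartheta).$$
Choose the constant $M>0$ so that $M\|\nabla\rho\|/\nu\le\varepsilon G$ everywhere. The term with $Z$ vanishes on the box, so Assumption 2 holds.

We choose $Z$ so that $R_g$ equals
$$T=C'+\varepsilon^2\big(P(\xi)-w\,q(\xi)\big)+(1-\varepsilon)\delta\vartheta_0+(\delta+G)W(\vartheta_0).$$
We have $W(\vartheta_0)\ge|\vartheta_0|-1/2$ and $\ell(\psi_\vartheta(\mathbf x^{\mathrm m}))\le G|\vartheta_0|+O(1)$. So for a large constant $C'$,
$$\Lambda=\frac{T-\alpha\,\ell(\psi_\vartheta(\mathbf x^{\mathrm m}))}{1-\alpha}\ge1.$$
Define $Z$ by $\psi_\vartheta(\mathbf x^{\mathrm b})=\ell^{-1}(\Lambda)$, which gives $R_g=T$. The function $\ell^{-1}(a)=\log(e^a-1)$ has bounded first and second derivatives on $[1,\infty)$. Hence $Z$ is tame, and Assumption 1 holds.

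**The training direction.** The attack is $x_1^*=\rho$, and its score is $\psi^*=(1-\varepsilon)G\vartheta_0+b(\rho-\frac12)$. At the attack, $\nabla_\vartheta\psi_\vartheta$ equals $(1-\varepsilon)G$ in the coordinate $\vartheta_0$ and zero elsewhere. Using $1-2\sigma(-x)=\tanh(x/2)$, we get $v_\vartheta=(v',v_0)$ with
$$
\begin{aligned}
v'&=\frac{\delta}{\varepsilon_1}\big(\nabla P(\xi)-w\nabla q(\xi)\big),\\
v_0&=(1-\varepsilon)\delta\tanh(\psi^*/2)+(\delta+G)\operatorname{sat}\vartheta_0-\varepsilon G\operatorname{sat}'(G\vartheta_0/\varepsilon)\,q(\xi).
\end{aligned}
$$
Suppose $\|v_\vartheta\|\le\delta$ and $z$ is not decisive. By Lemma 2, either $\rho=1$ and $G\vartheta_0>-2\varepsilon$, or $\rho=0$ and $G\vartheta_0<2\varepsilon$. In both cases
$$(2\rho-1)\,v_0\ge(1-\varepsilon)\delta\tanh(b/4-\varepsilon)-2\varepsilon(\delta+G)/G-10\varepsilon G.$$
The right side tends to $\delta_B$ as $\varepsilon\to0$. For small $\varepsilon$, every point with $\|v_\vartheta\|\le(1-\eta)\delta_B$ is therefore decisive.

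Finally, $v_0$ has the sign of $\vartheta_0$ at $\vartheta_0=\pm4$. By (2) and $|w|\le5$, $v'$ points outward on a sphere of constant radius. The existence of a zero, the query bound and PPAD-hardness now follow as in Appendix A.3. ∎
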